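# Estimation of the conditional tail index, up to a constant, from the ranks of the responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a response which is an unknown increasing transform of a heavy-tailed variable. The conditional tails of that variable are Pareto up to a power remainder with exponent $r$, its tail index $\gamma$ is $\beta$-Hölder, and the covariate has a density bounded above and away from zero on a finite union of cubes of $\mathbb R^d$. On a single cube, the covariates and the ranks of the responses reproduce the smoothed local Hill estimator of the unobserved variable, up to one multiplicative constant. Under the usual negligible-bias conditions, the discrepancy is uniformly of smaller order than the standard deviation. In general, let $\theta$ be the smallest ratio across a gap in the range of $\gamma$. For the ratios $\gamma(x)/\gamma(x')$, ranks attain the minimax rate of the known-transform problem if $\theta>\beta/(\beta+rd)$. Below this threshold the minimax exponent drops to $r\theta/(2r\theta+1)$. If the scale function is also Hölder, a level with conditional exceedance probability equivalent to $n^{-s}$ at $x$, $s\ge1$, can be estimated uniformly over the transform if and only if $s<\max\gamma/\gamma(x)$.

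**AMS Subject Classifications:** 62G05, 62G20, 62G30, 62G32.

**Keywords:** Heavy-tailed distribution, random covariate, concomitants, minimax rate, extreme conditional quantile.

## 1 Introduction

A distribution is heavy-tailed when its survival function is the product of $y^{-1/\gamma}$ and a slowly varying function. The tail index $\gamma>0$ is usually estimated by Hill's average of log-spacings [12], and then used to extrapolate to extreme quantiles as in Weissman [19]. Both steps depend on the scale on which the data are recorded. A shift changes the bias, a slowly varying distortion can make convergence logarithmic, and a general increasing transformation destroys regular variation. Wadsworth *et al.* [17] discuss the practical effect of this choice of scale.

When a covariate $X$ is available, the main question is how the tail changes with it. For nonrandom designs, local Hill estimators of the function $\gamma$ are studied by Gardes and Girard [6] and de Haan and Zhou [10], and Li and Peng [14] give simultaneous confidence bands. For random covariates, Wang and Tsai [18] fit a parametric model, Daouia *et al.* [3] use kernel quantiles, and Goegebeur *et al.* [8] obtain uniform rates. Gardes and Stupfler [7] prove uniform consistency and asymptotic normality of a smoothed local Hill estimator. All these methods use the numerical values of the responses.

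The estimator of [7] is written in terms of the ordered responses and of their concomitants $X_1^*,\dots,X_n^*$, where $X_i^*$ is the covariate attached to the $i$th largest response. There the concomitants only decide which responses enter a window. They are known to carry further information. Einmahl *et al.* [4] use the positions of exceedances to estimate relative frequencies of extremes when $\gamma$ is constant, and Yang [21] uses exceedances to test whether it is constant. In the model of Cox [2], relative risks can be estimated nonparametrically from ranks (Fan *et al.* [5], Chen *et al.* [1]), and Grama and Jaunâtre [9] combine this model with a Pareto baseline tail.

Cox regression assumes that hazards are proportional at all levels. Pareto-type hazards become proportional only in the tails, which begin at levels that drift apart as $n$ grows. Above a common high threshold, the covariates concentrate where $\gamma$ is largest (Yang [20]). At lower thresholds the approximation is poor for the heavier tails.

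The aim of this paper is to determine how much the concomitants alone reveal. We rebuild the scale of the response by a chain of comparisons, using a different part of the covariate space at each level. Under a power second-order bound and Hölder smoothness of $\gamma$, this leads to three conclusions.

- On a cube, the concomitants reproduce the estimator of [7] up to a constant factor, with no increase in asymptotic variance. A single ratio of two order statistics supplies the factor.
- When the range of $\gamma$ has gaps, as may happen with a categorical covariate, there is an explicit critical gap. Smaller gaps cost nothing in minimax rate, and larger ones cost a power of $n$.
- With a Hölder scale function, conditional quantiles can be estimated at levels polynomially smaller than $1/n$ wherever $\gamma$ is not maximal. The response need not belong to any max-domain of attraction, and we find the exact exponent at which this ceases to be possible.

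To our knowledge, these results are new. They are asymptotic, and we report no simulations.

The estimators are defined in Section 2 and the results are stated in Section 3. Section 4 gives examples. The proofs are in Section 5, with three lemmas deferred to the Appendix.

## 2 Estimation of the conditional tail index

Let $S\subset\mathbb R^d$ be a union of finitely many disjoint translates of $[0,1]^d$, and let $\|\cdot\|$ be the maximum norm. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in S\times\mathbb R$ from the following model.

$(\mathcal M)$ $Y=g(T)$, where $g:\mathbb R\to\mathbb R$ is unknown, continuous and strictly increasing. The function $\overline F(t|x)=\mathbb P(T>t|X=x)$ is continuous in $t$, and given $X=x$ the variable $e^T$ is heavy-tailed with index $\gamma(x)$.

The usual setting is $g=\exp$. For unknown $g$, the function $\gamma$ is determined only up to a constant factor. The ratio $\gamma(x')/\gamma(x)$ is identified as the limit of $\log\mathbb P(Y>y|X=x)/\log\mathbb P(Y>y|X=x')$ at the upper endpoint.

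Let $k=k_n$ and $1/h=1/h_n$ be integers, let $a\in[0,1)$, and put $k_a=\lfloor(1-a)k\rfloor$. Given numbers $Z_1,\dots,Z_n$, denote by $Z_{(1)}\ge Z_{(2)}\ge\cdots$ those for which $\|X_i-x\|\le h$. The smoothed local Hill statistic of [7] is

$$\frac1{k-k_a+1}\sum_{l=k_a}^{k}\frac1{l-1}\sum_{i=1}^{l-1}\big(Z_{(i)}-Z_{(l)}\big).\tag{1}$$

With $Z_i=T_i$ it is denoted by $\widehat\gamma^{\,0}_a(x)$. This is an oracle, since it requires $g$.

We now construct a substitute for $T_i$. Put

$$N=\log n,\qquad p=\frac{k}{nh^d},\qquad K=ke^{\sqrt N},$$

$$J_0=\lceil N^{1/3}\rceil,\qquad J_1=\lceil N-\sqrt N\rceil,\qquad j_*=\lfloor\log(n/K)\rfloor .$$

Draw at random three disjoint groups of $n'=\lfloor n/3\rfloor$ observations. Let $M_i(A,y)$ be the number of observations of group $i$ with $X\in A$ and $Y>y$.

**1) Thresholds.** For $J_0\le j\le J_1+2$, let $y_j$ be the $\lceil n'e^{-j}\rceil$th largest response of group 1.

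**2) Layers.** Partition $S$ into cubic cells of side $h$. For $x$ in a cell $I$, set

$$\nu(x)=\min\{j\ge J_0: M_2(I,y_j)\le k\},\qquad \widehat p(x)=\frac{M_2(I,y_{\nu(x)})}{M_2(I,-\infty)}.$$

Among the observations of group 2 with $X\in I$ and $Y>y_{\nu(x)}$, regress $\mathbb I\{Y>y_{\nu(x)+1}\}$ by least squares on the polynomials in $X$ of degree at most a fixed integer $\kappa$. Let $\widehat w(x)$ be the fitted value at $x$, truncated to $[0,1]$. The sets $\mathcal L_v=\{x:\nu(x)=v\}$ are called layers. Smaller values of $v$ correspond to lighter tails.

**3) Local scales.** For $J_0\le j\le J_1$, let $K_j=\min(K,ne^{-j}/N^2)$ and

$$v_j=\min\{v: M_3(\mathcal L_v,y_j)\ge K_j\}.$$

Cut $[0,1]$ into $\lceil\sqrt{K_j}\rceil$ equal intervals, and split $\mathcal L_{v_j}$ into strata according to the interval containing $\widehat w(x)$. Retain the strata $A$ such that $M_A:=M_3(A,y_j)\ge\sqrt{K_j}/4$. With sums over retained strata, define

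$$\Lambda_j(y)=\frac1{\sum_A M_A}\sum_A M_A\log\frac{M_A}{M_3(A,y)},\qquad y_j\le y\le y_{j+2}.$$

**4) Chaining.** Define $D_{J_0},\dots,D_{J_1}$ by

$$D_{j_*}=1,\qquad \frac{D_{j+1}}{D_j}=\frac{\Lambda_j(y_{j+2})-\Lambda_j(y_{j+1})}{\Lambda_j(y_{j+1})}.$$

Let $\widehat T$ vanish at $y_{j_*}$ and satisfy

$$\widehat T(y)=\widehat T(y_j)+D_j\frac{\Lambda_j(y)}{\Lambda_j(y_{j+1})},\qquad y_j\le y\le y_{j+1},\quad J_0\le j\le J_1.\tag{2}$$

Extend it by constants below $y_{J_0}$ and above $y_{J_1+1}$. It is a nondecreasing right-continuous step function which jumps only at observed responses.

Our estimators are the statistic (1) with $Z_i=\widehat T(Y_i)$, denoted by $\widehat\gamma^{\,R}_a(x)$, together with

$$\widetilde\gamma(x)=-\frac{D_{\nu(x)}}{\log\widehat w(x)},\qquad \widehat q(\pi|x)=\inf\left\{y:\widehat T(y)\ge\widehat T(y_{\nu(x)})+\widetilde\gamma(x)\log\frac{\widehat p(x)}{\pi}\right\}.$$

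They are given arbitrary values if a step is undefined. Given the random split, $\widehat\gamma^{\,R}_a$ and $\widetilde\gamma$ are functions of the concomitants. When finite, $\widehat q(\pi|x)$ is an order statistic whose rank is determined by the concomitants.

## 3 Main results

Fix $\beta>0$, $r>0$, $\theta\in(0,1]$ and $L\ge2$. Write $\beta'=\min(\beta,1)$, $\underline\gamma=\min_S\gamma$ and $\overline\gamma=\max_S\gamma$. The first condition concerns the design and the tail index.

**(A1)** $X$ has a density with values in $[1/L,L]$ on $S$. The function $\gamma$ takes its values in $[1/L,L]$. On each cube, its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

The second is a conditional form of the second-order bound of Hall and Welsh [11].

**(A2)** There is a function $b:S\to[-L,L]$ such that, for all $x\in S$ and $t\ge0$,

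$$\left|\log\overline F(t|x)+\frac t{\gamma(x)}-b(x)\right|\le Le^{-rt/\gamma(x)}.$$

Neither $b$ nor the remainder has to be continuous in $x$. The third condition measures the gaps in the range of $\gamma$.

**(A3)** If $u<v$ belong to $\gamma(S)$ and $(u,v)\cap\gamma(S)=\emptyset$, then $u/v\ge\theta$.

Under (A1), this always holds for some $\theta>0$, and it holds with $\theta=1$ when $S$ is a single cube. The last condition concerns the tuning parameters.

**(A4)** $\kappa\ge\lceil\beta\rceil-1$, and $\max(1/k,h,p)\le n^{-\epsilon}$ for some $\epsilon>0$.

Let $\overline G(t)=\mathbb P(T>t)$, $t_j=g^{-1}(y_j)$ and $\lambda=t_{j_*+1}-t_{j_*}$. Define

$$\delta_n=\sqrt{N/k}+h^\beta+p^r,\qquad \zeta_n=e^{(r+1)\sqrt N}(k/n)^{r\theta},\qquad \eta_n=e^{-\sqrt N/3}\delta_n+\zeta_n .$$

Under (A4), all three tend to zero polynomially fast. Since $k/n=ph^d$, when $\theta=1$ we have $\zeta_n\le e^{-\sqrt N/3}p^r$ for large $n$. Constants below depend only on $S$ and on the fixed parameters, and never on $g$.

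Our first result says that the ranks determine the latent scale up to an affine map.

**Theorem 1.** *Under model $(\mathcal M)$, assume (A1)–(A4). For large $n$, the following holds with probability at least $1-C/n$. For all $t\ge\sqrt N$ such that $n\overline G(t)\ge e^{\sqrt N}$,*

$$\left|t_{j_*}+\lambda\widehat T(g(t))-t\right|\le C\left(\eta_n+e^{-rt/\underline\gamma}+\frac{N^2}{\sqrt{n\overline G(t)}}\right).\tag{3}$$

*Moreover,*

$$\sup_{x\in S}|\lambda\widetilde\gamma(x)-\gamma(x)|\le C(\delta_n+\zeta_n).\tag{4}$$

The reconstruction is accurate enough to be substituted in the Hill statistic. As in [7], let $\mathcal{AV}(0)=1$ and $\mathcal{AV}(a)=2(a+(1-a)\log(1-a))/a^2$ for $a>0$.

**Theorem 2.** *Under the conditions of Theorem 1, for large $n$ and with probability at least $1-C/n$,*

$$\left|\lambda\widehat\gamma^{\,R}_a(x)-\widehat\gamma^{\,0}_a(x)\right|\le C\left(\eta_n+p^{r\gamma(x)/\underline\gamma}\right)\quad\text{for all }x\in S.\tag{5}$$

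*If $\sqrt k\,(h^{\beta'}+p^r+\zeta_n)\to0$, then the left-hand side is $o_{\mathbb P}(k^{-1/2})$ uniformly on $S$ and, for $x\ne x'$,*

$$\sqrt k\left(\log\frac{\widehat\gamma^{\,R}_a(x)}{\widehat\gamma^{\,R}_a(x')}-\log\frac{\gamma(x)}{\gamma(x')}\right)\xrightarrow{d}\mathcal N\big(0,2\mathcal{AV}(a)\big).$$

When $g=\exp$, the oracle is the estimator of [7] and $\lambda=\log(y_{j_*+1}/y_{j_*})$. The whole estimated function is thus recovered from the ranks and this one number.

The bias need not be negligible for the equivalence to hold at a point. If $\theta=1$ and $\sqrt k(h^\beta+p^r)=O(1)$, then the bound in (5) is $o(k^{-1/2})$ wherever $\gamma(x)>\underline\gamma$.

We next examine the role of the gaps. Let $\mathcal P$ be the class of laws satisfying $(\mathcal M)$ and (A1)–(A3), and let $\mathcal P^0$ be the subclass with $g=\exp$. Consider the loss

$$\mathcal R(\widehat\gamma,\gamma)=\sup_{x,x'\in S}\left|\log\frac{\widehat\gamma(x)}{\widehat\gamma(x')}-\log\frac{\gamma(x)}{\gamma(x')}\right|,$$

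taken to be infinite unless $\widehat\gamma$ is positive. A sequence $\xi_n$ is *attainable* over a class if some estimator satisfies $\sup_{\mathbb P}\mathbb P(\mathcal R>C\xi_n)\to0$ for some $C$. It is a *lower bound* if $\liminf_n\inf_{\widehat\gamma}\sup_{\mathbb P}\mathbb P(\mathcal R\ge c\xi_n)>0$ for some $c>0$. The infimum is over all estimators, including those which use the values of the responses. Put

$$\psi_n=\left(\frac{\log n}n\right)^{1/(2+1/r+d/\beta)},\qquad \phi_n=n^{-r\theta/(2r\theta+1)},\qquad \theta_*=\frac\beta{\beta+rd}.$$

**Theorem 3.** *Suppose that $L$ is at least $1/\theta$ and at least the number of cubes in $S$.*

*(i) Over $\mathcal P^0$, the sequence $\psi_n$ is attainable and is a lower bound, for every $\theta$.*

*(ii) If $\theta>\theta_*$, then $\widetilde\gamma$ attains $\psi_n$ over $\mathcal P$, with $k\asymp N\psi_n^{-2}$ and $h\asymp\psi_n^{1/\beta}$.*

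*(iii) If $\theta\le\theta_*$ and $S$ has at least two cubes, then $\phi_n$ is a lower bound over $\mathcal P$. The estimator $\widetilde\gamma$ attains $e^{(r+1)\sqrt N}\phi_n=n^{o(1)}\phi_n$, with $k\asymp\phi_n^{-2}$ and $h\asymp\phi_n^{1/\beta}$.*

Part (i) is the expected combination of the rates of Hall and Welsh [11] and Stone [15], and serves only as a benchmark. For $\theta<\theta_*$, the ratio $\phi_n/\psi_n$ grows polynomially.

Finally, we turn to extreme quantiles. Their estimation at a given point calls for some regularity of the scale.

**(A5)** On each cube, $|b(x)-b(x')|\le L\|x-x'\|^{\beta'}$.

We assess a proposed quantile $y$ through its exceedance probability, by the loss

$$\mathcal Q(y,\pi,x)=\left|\log\frac{\mathbb P(Y>y|X=x)}{\pi}\right|,$$

which does not depend on the scale of the response.

**Theorem 4.** *(i) Under model $(\mathcal M)$, assume (A1)–(A5) and fix $\sigma\in(0,1)$. For large $n$, with probability at least $1-C/n$, all $x\in S$ and all $\pi$ with $n^{-\sigma\overline\gamma/\gamma(x)}\le\pi\le p$ satisfy*

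$$\mathcal Q(\widehat q(\pi|x),\pi,x)\le CN(\delta_n+\zeta_n+h^{\beta'})+N^Cn^{-(1-\sigma)/2}.$$

*(ii) Fix a law of $(X,T)$ as in $(\mathcal M)$ satisfying (A1) and (A2), which may be known to the statistician. Fix $x\in S$ and $s\ge1$, and put $\sigma=s\gamma(x)/\overline\gamma$. If $\sigma\ge1$, then for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\widehat y}\ \sup_g\ \mathbb P\big(\mathcal Q(\widehat y,n^{-s},x)\ge c\big)>0 .$$

*If $\sigma<1$ and $\overline F(t|\cdot)=e^{-t/\gamma(\cdot)}$ for $t\ge0$, the same holds with $c$ replaced by $cn^{-(1-\sigma)/2}$.*

Under (A1), (A2) and (A5), the quantile of level $n^{-s}$, $s\ge1$, is therefore consistently estimable in this loss, uniformly in $g$, if and only if $s<\overline\gamma/\gamma(x)$. In that range the error decays polynomially. This requires no knowledge of $\beta$, $r$ or $\theta$: one can take $\kappa=0$, $k\asymp n^{1/3}$ and $h^d\asymp n^{-1/3}$, and apply the theorem with $\beta'$ in place of $\beta$.

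## 4 Examples

*The Burr model.* Take $g=\exp$ and $\mathbb P(Y>y|X=x)=(1+y^{r/\gamma(x)})^{-1/r}$. Condition (A2) holds with $b=0$. The two functions $\gamma$ used in the simulations of [7] are Lipschitz on $[0,1]$, so Theorem 2 applies with $\beta=\theta=1$.

*A slowly varying distortion.* Let $T$ be conditionally exponential with mean $\gamma(x)$, and let $g(t)=te^t$ for $t\ge0$. The conditional quantile of level $\pi$ is $\gamma(x)\pi^{-\gamma(x)}\log(1/\pi)$. At level $p$, its slope on a log-log plot is $\gamma(x)+1/\log(1/p)$, which is the familiar logarithmic bias of Hill statistics. Extrapolating along this slope from $n^{-s_0}$ to $n^{-s}$, $s>s_0$, overestimates the quantile by the fixed factor $(s_0/s)e^{s/s_0-1}$. The polynomial bounds of Theorems 1, 2 and 4 are unaffected.

*Other tail types.* The choice $g(t)=t^{1/\tau}$ for $t\ge0$ gives Weibull-type tails with a covariate-dependent scale. The choice $g(t)=-e^{-t}$ gives a common finite endpoint, with extreme value index $-\gamma(x)$. With $g(t)=\exp(e^t)$, the response is in no max-domain of attraction. The essential restriction is that $g$ is the same for all $x$.

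*An auxiliary population.* Let $d=2$ and $\beta=r=1$, so that $\theta_*=1/3$. Two populations with indices $1$ and $4$ correspond to $\theta=1/4$, for which the minimax exponent is $1/6$. Adding a population with index $2$ gives $\theta=1/2$ and restores the exponent $1/5$ of the known-scale problem. The third population thus improves the comparison of the first two.

## 5 Proofs

Throughout, $n$ is large, and $c,C$ are positive constants which may change from line to line. "With high probability" means with probability at least $1-C/n$. Every union bound involves polynomially many events. We use Hoeffding's inequality [13], and Bernstein's inequality in the following form: a binomial variable $M$ with mean $\mu$ satisfies

$$|M-\mu|\le C(\sqrt{\mu N}+N)\tag{6}$$

except with probability $n^{-C'}$, where $C'$ can be made arbitrarily large by increasing $C$.

The construction is invariant under $g$, so in the upper bounds we identify $Y$ with $T$ and $y_j$ with $t_j$. Put $\alpha=1/\gamma$, $\overline\alpha=1/\underline\gamma$, $\underline\alpha=1/\overline\gamma$ and $\Delta_j=t_{j+1}-t_j$. By (A4), $\log(1/p)\asymp N$ and $J_0<j_*<J_1$.

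Condition (A2) gives, for $0\le t\le t'$,

$$\overline F(t|x)\asymp e^{-\alpha(x)t},\qquad \frac{\overline F(t'|x)}{\overline F(t|x)}=\exp\left\{-\alpha(x)(t'-t)+O(e^{-r\alpha(x)t})\right\}.\tag{7}$$

Let $U(x)$ be the set of points of the cube of $x$ within distance $N^{-1/\beta'}$ of $x$. On this set, $\alpha=\alpha(x)+O(1/N)$. Hence, for $0\le t\le CN$,

$$\mathbb P(X\in U(x),T>t)\ge cN^{-d/\beta'}e^{-\alpha(x)t},\qquad cN^{-d/\beta'}e^{-\underline\alpha t}\le\overline G(t)\le Ce^{-\underline\alpha t}.\tag{8}$$

### 5.1 Proof of the reconstruction of the scale

Two lemmas, proved in the Appendix, describe the first two steps.

**Lemma 1.** *With high probability, $\overline G(t_j)\asymp e^{-j}$, $t_j\asymp j$ and $\Delta_j\asymp1$, uniformly over the indices for which these quantities are defined.*

**Lemma 2.** *With high probability, for every cell $I$ and every $x\in I$, the index $\nu=\nu(x)$ belongs to $(J_0,J_1]$ and*

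$$e^{-\alpha(x)t_\nu}\asymp p,\qquad \widehat w(x)=e^{-\alpha(x)\Delta_\nu}+O(\delta_n),$$

$$\log\widehat p(x)=\log\mathbb P(T>t_\nu|X\in I)+O(\delta_n).$$

We now condition on groups 1 and 2, on the event where both lemmas hold. Since $\alpha(x)t_{\nu(x)}=\log(1/p)+O(1)$ and $t_{\nu(x)}\asymp N$, the layers are almost ordered:

$$\nu(x')\le\nu(x)\quad\Longrightarrow\quad\alpha(x')\ge\alpha(x)-C/N.\tag{9}$$

The next result bounds the exceedance probability in the layer selected at each level. It is the only place where (A3) is needed. Let $p_*=N^{2+d/\beta'}K/n$, which tends to zero.

**Proposition 1.** *With high probability, for all $J_0\le j\le J_1$, the index $v_j$ is defined and*

$$p_j:=\sup_{x\in\mathcal L_{v_j}}e^{-\alpha(x)t_j}\le C\left(e^{-\overline\alpha t_j}+p_*^\theta\right).$$

**Proof of Proposition 1** – By (6) and Lemma 1, $M_3(S,t_j)\ge cne^{-j}\ge NK_j$. There are at most $N$ layers, so $v_j$ is defined.

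Let $\alpha_*=\log(1/p_*)/t_j$. If $\alpha_*<\underline\alpha$, then $p_j\le p_*\le p_*^\theta$. Otherwise choose $x$ such that $\alpha(x)$ is the largest element of the compact set $\alpha(S)$ not exceeding $\alpha_*$. By (A3), either $\alpha(x)=\overline\alpha$ or $\alpha(x)\ge\theta\alpha_*$. Thus

$$p_*\le e^{-\alpha(x)t_j}\le\max\left(e^{-\overline\alpha t_j},p_*^\theta\right).$$

By the left inequality and (8), the count $M_3(U(x),t_j)$ has mean at least $cN^2K$. By (6), it is at least $NK$. Some layer $\mathcal L_v$ meeting $U(x)$ therefore has at least $K\ge K_j$ exceedances, and so $v_j\le v$. From (9), $\alpha\ge\alpha(x)-C/N$ on $\mathcal L_{v_j}$. Since $t_j\le CN$, we obtain $p_j\le Ce^{-\alpha(x)t_j}$, and the right inequality concludes the proof. ■

We next show that each $\Lambda_j$ is nearly linear on the latent scale. The key point is that the error $\delta_n$ of step 2 enters only through its square.

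**Proposition 2.** *With high probability, for every $J_0\le j\le J_1$ there is $a_j\in[1/L,L]$ such that*

$$\sup_{t_j\le t\le t_{j+2}}|\Lambda_j(t)-a_j(t-t_j)|\le Ce_j,\qquad e_j:=\frac N{\sqrt{K_j}}+\delta_n^2+p_j^r.$$

**Proof of Proposition 2** – Fix $j$ and split every layer into strata as in step 3. This gives a partition of $S$ which does not depend on group 3. Condition on all the counts $M_A$ of this partition. They determine $v_j$ and the retained strata. The exceedances of $t_j$ are then independent, and those in $A$ have survival function

$$\rho_A(t)=\mathbb P(T>t|X\in A,T>t_j).$$

By (7) and Lemma 1, $\rho_A(t)\ge c$ on $[t_j,t_{j+2}]$.

Let $A$ be a retained stratum and put $a_A=\mathbb E[\alpha(X)|X\in A,T>t_j]$. On $A$, the index $\nu$ is constant and $\widehat w$ varies by at most $K_j^{-1/2}$. By Lemma 2, the oscillation $\omega_A$ of $\alpha$ on $A$ is at most $C(\delta_n+K_j^{-1/2})$. Jensen's inequality and Hoeffding's lemma give

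$$0\le\log\mathbb E\left[e^{-(\alpha(X)-a_A)(t-t_j)}\,\middle|\,X\in A,T>t_j\right]\le\frac{\omega_A^2(t-t_j)^2}8.$$

Together with (7), this yields

$$-\log\rho_A(t)=a_A(t-t_j)+O(\delta_n^2+K_j^{-1}+p_j^r).\tag{10}$$

The layer has at most $2\sqrt{K_j}$ strata, so the discarded ones contain at most $K_j/2$ exceedances. The retained total $M=\sum_AM_A$ is thus at least $K_j/2$.

Fix $t$ and put $\widehat\rho_A=M_3(A,t)/M_A$. Hoeffding's inequality gives $|\widehat\rho_A-\rho_A(t)|\le C\sqrt{N/M_A}$. This tends to zero uniformly, because $M_A\ge\sqrt{K_j}/4$ and $K_j\ge ce^{\sqrt N}/N^2$. Expanding the logarithm,

$$\sum_A\frac{M_A}M\log\frac{\widehat\rho_A}{\rho_A(t)}=\frac1M\sum_A\frac{M_3(A,t)-M_A\rho_A(t)}{\rho_A(t)}+O\left(\frac{N\sqrt{K_j}}M\right).$$

The first term on the right is an average of $M$ independent, centred and bounded variables, and so is $O(\sqrt{N/M})$. With (10), this proves the bound at $t$, for $a_j=\sum_AM_Aa_A/M$.

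Take a union bound over $j$ and over $n+1$ equally spaced points of $[t_j,t_{j+2}]$, endpoints included. Since $\Lambda_j$ is monotone, the bound extends to the whole interval at an additional cost $O(1/n)$. ■

**Proof of Theorem 1** – Put

$$\varepsilon=N^2K^{-1/2}+\delta_n^2+p_*^{r\theta},\qquad u_j=N^2(e^j/n)^{1/2},\qquad z_j=e^{-r\overline\alpha t_j}.$$

By (A4) and the definitions, $N^2\varepsilon\le C\eta_n$. Proposition 1 gives $e_j\le C(\varepsilon+u_j+z_j)$.

The sequence $u_j$ increases geometrically and, by Lemma 1, $z_j$ decreases at least geometrically. Both tend to zero uniformly on $[J_0,J_1]$. Moreover $u_{j_*}+z_{j_*}\le C\varepsilon$, since $e^{-\overline\alpha t_{j_*}}\le C\overline G(t_{j_*})\le CK/n$.

By Proposition 2, step 4 is well defined and

$$\frac{D_{j+1}}{D_j}=\frac{\Delta_{j+1}}{\Delta_j}\exp(O(e_j)).$$

We multiply these relations between $j_*$ and $j$, recall that $\lambda D_{j_*}=\Delta_{j_*}$, and sum the geometric terms. This gives

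$$\lambda D_j=\Delta_j\big(1+O(N\varepsilon+u_j+z_j)\big).\tag{11}$$

By (2), (11) and Proposition 2, for $t\in[t_j,t_{j+1}]$,

$$\lambda\big(\widehat T(t)-\widehat T(t_j)\big)=t-t_j+O(N\varepsilon+u_j+z_j).$$

Summing once more between $j_*$ and $j$,

$$t_{j_*}+\lambda\widehat T(t)=t+O(\eta_n+u_j+z_j),\qquad t\in[t_j,t_{j+1}],\quad J_0\le j\le J_1.\tag{12}$$

On this interval, $u_j\le CN^2(n\overline G(t))^{-1/2}$ and $z_j\le Ce^{-r\overline\alpha t}$. Furthermore $t_{J_0}<\sqrt N$, and the proof of Lemma 1 gives $n\overline G(t_{J_1+1})<e^{\sqrt N}$. Hence (12) implies (3).

Now let $\nu=\nu(x)$. Lemma 2 gives $z_\nu\le Cp^r$. By Lemmas 1 and 2 and (8), $e^{-\nu}\ge cN^{-d/\beta'}p$, so that $u_\nu\le N^Ch^{d/2}k^{-1/2}$. Therefore

$$\eta_n+u_\nu+z_\nu\le C(\delta_n+\zeta_n).\tag{13}$$

Lemma 2 also gives $-\log\widehat w(x)=\alpha(x)\Delta_\nu(1+O(\delta_n))$. Combining this with (11) and (13) proves (4). ■

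### 5.2 Proof of the equivalence with the oracle

Let $T_{(1)}\ge T_{(2)}\ge\cdots$ be the latent responses in the window around $x$, and let $i_0=\lceil e^{2\sqrt N}\rceil$. The following lemma places almost all of the $k$ largest in the range where (3) is accurate.

**Lemma 3.** *With high probability, every window contains at least $k$ observations and*

$$\gamma(x)\log(1/p)-C\le T_{(k)}\le T_{(1)}\le CN,$$

$$n\overline G(T_{(i)})\ge cN^{-d/\beta'}h^{-d}\,i\qquad\text{for }i_0\le i\le k.$$

**Proof of Theorem 2** – Put $R_i=t_{j_*}+\lambda\widehat T(T_{(i)})-T_{(i)}$. For $i_0\le i\le k$, Lemma 3 shows that (3) applies, and

$$|R_i|\le C\left(\eta_n+p^{r\gamma(x)/\underline\gamma}\right)+N^Ch^{d/2}i^{-1/2}.$$

For $i<i_0$, we have $\widehat T(T_{(k)})\le\widehat T(T_{(i)})\le\widehat T(t_{J_1+1})$. Then (12) and Lemma 3 give $|R_i|\le CN$.

As $\widehat T$ is nondecreasing, $\lambda\widehat\gamma^{\,R}_a(x)-\widehat\gamma^{\,0}_a(x)$ is the expression (1) with $R_i$ in place of $Z_{(i)}$. Its absolute value is at most

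$$C\left(\eta_n+p^{r\gamma(x)/\underline\gamma}\right)+N^Ch^{d/2}k^{-1/2}+CNi_0/k .$$

The last two terms are $O(n^{-c}k^{-1/2})=O(\eta_n)$. This proves (5), and the uniform $o_{\mathbb P}(k^{-1/2})$ bound follows.

For the limit law, condition on which observations fall in the windows around $x$ and $x'$. These windows are eventually disjoint. In the first, the latent responses are independent with a common continuous survival function $\overline F_x$, so the variables $V=-\log\overline F_x(T)$ are standard exponential. By (7) and Lemma 3, for $i<l\le k$,

$$V_{(i)}-V_{(l)}=\big(\alpha(x)+O(h^{\beta'})\big)\big(T_{(i)}-T_{(l)}\big)+O(p^r).$$

Let $\overline E(x)$ be the statistic (1) computed from the $V$'s. By Rényi's representation, it has the law of

$$\frac1{k-k_a+1}\sum_{l=k_a}^k\frac1{l-1}\sum_{i<l}E_i,$$

with independent standard exponential $E_i$. By [7, equation (28)], $\sqrt k(\overline E(x)-1)\xrightarrow{d}\mathcal N(0,\mathcal{AV}(a))$. It follows that

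$$\widehat\gamma^{\,0}_a(x)=\gamma(x)\overline E(x)+O_{\mathbb P}(h^{\beta'}+p^r).$$

The same holds at $x'$, and $\overline E(x)$ and $\overline E(x')$ are conditionally independent. The delta method and (5) complete the proof, since $\lambda$ cancels in the ratio. ■

### 5.3 Proof of the minimax rates

**Proof of Theorem 3, upper bounds** – With the tuning in (ii), $p\asymp\psi_n^{1/r}$, $\delta_n\asymp\psi_n$ and $\zeta_n=n^{o(1)}\psi_n^{\theta/\theta_*}$. Thus (4) gives (ii).

If $g$ is known, then $\Delta_j$ is observed. By Lemma 2, the estimator $-\Delta_{\nu(x)}/\log\widehat w(x)$ has uniform error $O(\delta_n)$. This gives the upper bound in (i).

With the tuning in (iii), $k/n\asymp\phi_n^{1/(r\theta)}$. Hence $p\asymp\phi_n^{1/(r\theta)-d/\beta}\le\phi_n^{1/r}$, because $\theta\le\theta_*$. It follows that $\delta_n\le C\sqrt N\phi_n$ and $\zeta_n\asymp e^{(r+1)\sqrt N}\phi_n$, and (4) applies again. ■

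For the lower bounds we use two standard facts [16, Chapter 2].

- If two laws have Kullback–Leibler divergence at most $C$, the two error probabilities of any test between them sum to at least $e^{-C}/2$.
- If each of $m\ge16$ laws has divergence at most $(\log m)/4$ from a common reference law, any rule for identifying them has maximal error probability at least $1/2$ (Fano's inequality).

In the spirit of [11], the alternatives differ only beyond a high level. Let $\mathcal E(a_0,a_1,\tau)$ be the law on $[0,\infty)$ with hazard rate $a_0$ before $\tau$ and $a_1$ after $\tau$, where $a_0,a_1$ lie in a fixed compact subset of $(0,\infty)$. Its divergence from the exponential law of rate $a_0$ is

$$e^{-a_0\tau}\left(\log\frac{a_1}{a_0}+\frac{a_0}{a_1}-1\right)\le Ce^{-a_0\tau}(a_1-a_0)^2.\tag{14}$$

Its log-survival function is

$$-a_1t+(a_1-a_0)\tau-(a_1-a_0)(\tau-t)_+ .$$

Suppose that $\tau\to\infty$ and $|a_1-a_0|\le c_0e^{-ra_0\tau}$. Then $(a_1-a_0)\tau\to0$, and the last term is bounded in absolute value by $Cc_0e^{-ra_0t}\,\mathbb I\{t\le\tau\}\le2Cc_0e^{-ra_1t}$. For small $c_0$, condition (A2) therefore holds with tail index $1/a_1$.

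**Proof of Theorem 3, lower bounds** – Let $X$ be uniform on $S$.

For (i), take cells of side $h\asymp\psi_n^{1/\beta}$, and set $e^{-\tau}=\psi_n^{1/r}$ and $\xi=c_0\psi_n$. For each cell $I$, let $\varphi_I$ be the rescaled copy of a fixed nonnegative smooth bump, supported in the interior of $I$ and with maximum one. Put $\gamma_I=1+\xi\varphi_I$. Under $\mathbb P_I$, let $Y=e^T$, where $T$ has conditional law $\mathcal E(1,1/\gamma_I(x),\tau)$.

For small $c_0$, conditions (A1) and (A2) hold. So does (A3), since $\gamma_I(S)$ is an interval. By (14), the divergence of the sample from the one with $\gamma\equiv1$ is at most

$$Cnh^de^{-\tau}\xi^2\le Cc_0^2N.$$

The logarithm of the number of cells is of order $N$, and $\mathcal R(\gamma_I,\gamma_{I'})\ge\log(1+\xi)$ for $I\ne I'$. As $\mathcal R$ satisfies the triangle inequality, Fano's inequality gives the result for small $c_0$.

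For (iii), let $S_1$ be one of the cubes, and set $e^\tau=n^{1/(2r\theta+1)}$ and $\xi=c_0e^{-r\theta\tau}=c_0\phi_n$. Under $\mathbb P_0$, let $Y=T$ be exponential with rate $1$ on $S_1$ and rate $\theta$ elsewhere. Under $\mathbb P_1$, change the law of $Y$ on $S_1$ only, to $\mathcal E(1,1-\xi,\tau)$. By (14), the divergence between the samples is at most $Cne^{-\tau}\xi^2=Cc_0^2$.

Clearly $\mathbb P_0\in\mathcal P$. To see that $\mathbb P_1\in\mathcal P$, take

$$T=g^{-1}(Y)=Y-\xi(Y-\tau)_+ .$$

Then $T$ is standard exponential on $S_1$, and has law $\mathcal E(\theta,\theta/(1-\xi),\tau)$ elsewhere. The change of scale has moved the perturbation to the heavier tail, where (A2) tolerates a change of order $e^{-r\theta\tau}$. Hence (A1) and (A2) hold for small $c_0$. So does (A3), because $\theta\le\theta/(1-\xi)<1$.

The two tail index functions are at distance $-\log(1-\xi)\ge\xi$ for $\mathcal R$. The two-point bound concludes the proof. ■

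### 5.4 Proof of the results on extreme quantiles

For given $x$ and $\pi$, put $t^*=\gamma(x)(\log(1/\pi)+b(x))$.

**Proof of Theorem 4(i)** – Let $\nu=\nu(x)$ and $\omega_n=N(\delta_n+\zeta_n+h^{\beta'})$. Lemma 2, (A2) and (A5) give

$$\log\widehat p(x)=b(x)-\alpha(x)t_\nu+O(\omega_n).$$

Since $|\log(\widehat p(x)/\pi)|\le CN$, it follows from (4), (12) and (13) that

$$t_{j_*}+\lambda\left(\widehat T(t_\nu)+\widetilde\gamma(x)\log\frac{\widehat p(x)}\pi\right)=t^*+O(\omega_n).\tag{15}$$

In the stated range of $\pi$,

$$\gamma(x)\log(1/p)-C\le t^*\le\sigma\overline\gamma N+C.$$

For $|t-t^*|\le1$, (8) then gives $n\overline G(t)\ge cN^{-d/\beta'}n^{1-\sigma}$, and also $e^{-rt/\underline\gamma}\le Cp^r$. On this interval the error in (3) is therefore $O(\omega_n')$, where

$$\omega_n'=\omega_n+N^Cn^{-(1-\sigma)/2}\to0.$$

Compare (15) with the values of $t_{j_*}+\lambda\widehat T$ at $t^*\pm C\omega_n'$. By monotonicity, $|\widehat q(\pi|x)-t^*|\le C\omega_n'$. Finally, (A2) gives

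$$\log\overline F(\widehat q(\pi|x)|x)=\log\pi+O(\omega_n'+p^r),$$

which is the claim. ■

**Proof of Theorem 4(ii)** – Let $\pi=n^{-s}$ and $\tau=t^*-1$, so that $\overline G(\tau)\le Cn^{-\sigma}$. Put $\xi=1$ if $\sigma\ge1$, and $\xi=n^{-(1-\sigma)/2}$ otherwise. Consider

$$g_0^{-1}(y)=y,\qquad g_1^{-1}(y)=y+\xi(y-\tau)_+ .$$

If $|g_0^{-1}(y)-t^*|\le\xi/4$, then $g_1^{-1}(y)\ge t^*+\xi/2$.

On the other hand, $|t-t^*|>\xi/4$ implies $|\log(\overline F(t|x)/\pi)|\ge c\xi$. This follows from monotonicity and from (A2) at $t^*\pm\xi/4$, where the remainder is $o(1)$ in the first case and zero in the second. Every value $y$ thus has loss at least $c\xi$ under one of the two transforms.

If $\sigma\ge1$, build both samples from the same pairs $(X_i,T_i)$. They coincide when $\max_iT_i\le\tau$, an event of probability at least $(1-C/n)^n\ge c$. On this event, any estimator fails under one of the two transforms.

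If $\sigma<1$, the two conditional laws of $Y$ are the exponential law of rate $\alpha(X)$ and $\mathcal E(\alpha(X),(1+\xi)\alpha(X),\tau)$. By (14), the divergence between the samples is at most $Cn\overline G(\tau)\xi^2\le C$, and the two-point bound applies. ■

## Appendix

**Proof of Lemma 1** – Since $\overline G$ is continuous, $\overline G(t_j)$ is a uniform order statistic from a sample of size $n'$. Its index is $\lceil n'e^{-j}\rceil\ge ce^{\sqrt N}$. By (6), with high probability,

$$\overline G(t_j)=e^{-j}(1+o(1))$$

uniformly in $j$. From (7), $ce^{-Lt}\le\overline G(t)\le Ce^{-t/L}$ for $t\ge0$. As $J_0\to\infty$, this gives $t_j\asymp j$.

Averaging the second relation in (7) over the law of $X$ given $T>t_j$ yields

$$\frac{\Delta_j}L-o(1)\le\log\frac{\overline G(t_j)}{\overline G(t_{j+1})}\le L\Delta_j+o(1).$$

The middle term is $1+o(1)$, so $\Delta_j\asymp1$. ■

**Proof of Lemma 2** – Condition on group 1, on the event of Lemma 1. Since $Nh^{\beta'}\to0$, the binomial variable $M_2(I,t_j)$ has mean $\mu_j\asymp nh^de^{-\alpha(x)t_j}$ for any $x\in I$. In particular $\mu_{j-1}\asymp\mu_j$. We also have

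$$\frac{\mu_{J_0}}k\ge\frac cp\,e^{-CN^{1/3}}\to\infty,\qquad \frac{\mu_{J_1}}k\le\frac{Ce^{\sqrt N}}k\to0 .$$

Apply (6) to all these counts and to $M_2(I,-\infty)$. Since $k/N\to\infty$, we obtain $J_0<\nu\le J_1$, $\mu_\nu\le2k$ and $\mu_{\nu-1}\ge k/2$. Thus $\mu_\nu\asymp k$, which is the first assertion. Both counts defining $\widehat p(x)$ have relative error $O(\sqrt{N/k})$, which gives the third.

For the second, fix a pair $(I,j)$ with $ck\le\mu_j\le2k$, and condition on $M_2(I,t_j)\asymp k$. The corresponding observations are independent and identically distributed. By (A1) and (7), their covariate density on $I$ lies between $ch^{-d}$ and $Ch^{-d}$. The regression function of $\mathbb I\{T>t_{j+1}\}$ is $e^{-\alpha(x)\Delta_j}+O(p^r)$. By Taylor's formula, it is within $C(h^\beta+p^r)$ of a polynomial $P$ of degree at most $\kappa$.

Let $\Phi(x)$ be the vector of monomials of degree at most $\kappa$ in $(x-x_I)/h$, where $x_I$ is the centre of $I$. Let $\Gamma$ be the empirical mean of $\Phi(X)\Phi(X)^\top$. Its expectation has smallest eigenvalue at least $c$, so $\Gamma^{-1}=O(1)$ by Hoeffding's inequality.

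The coefficient vector of the least squares fit minus $P$ is $\Gamma^{-1}$ times the empirical mean of

$$\Phi(X)\big(\mathbb I\{T>t_{j+1}\}-P(X)\big).$$

These vectors are bounded and have expectation $O(h^\beta+p^r)$. By Hoeffding's inequality, their empirical mean is $O(\delta_n)$. Truncation to $[0,1]$ cannot increase the error, and a union bound over $(I,j)$ completes the proof. ■

**Proof of Lemma 3** – The window around $x$ contains the cell of $x$ and meets at most $4^d$ cells.

For $C$ large enough, (7) shows that the expected number of observations in a cell $I$ with $T>\gamma(x_I)\log(1/p)-C$ is at least $2k$. By (6), every cell contains at least $k$ of them. Since $Nh^{\beta'}\to0$, this gives the lower bound on $T_{(k)}$. The bound on $T_{(1)}$ follows from $\overline G(t)\le Ce^{-t/L}$.

Next, (7) and (8) give

$$\mathbb P(X\in I,T>t)\le CN^{d/\beta'}h^d\,\overline G(t)$$

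for $0\le t\le CN$. The same holds for $t<0$, because $\overline G(0)\ge c$. Hence, for $1\le u\le n$, the number of observations in $I$ with $n\overline G(T)\le u$ has mean at most $CN^{d/\beta'}h^du$. Apply (6) to all cells and all integers $u\le n$. With high probability, for every real $u\ge1$, each window then contains at most $C(N^{d/\beta'}h^du+N)$ such observations.

Taking $u=\max(1,n\overline G(T_{(i)}))$ gives

$$i\le C\left(N^{d/\beta'}h^d\,n\overline G(T_{(i)})+N\right).$$

For $i\ge i_0$, the term $CN$ is at most $i/2$, and the last assertion follows. ■
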